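# STRONG CHIP WITHOUT LINEAR REGULARITY: A CONE GIVEN BY TWO INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Borwein showed that a linear operator can map a closed convex cone onto a closed set without being open relative to that cone. They deduced that two closed convex cones can have the strong conical hull intersection property without being boundedly linearly regular. We prove both statements directly from one cone, cut out of the nonnegative orthant of $\mathbf R^4$ by two inequalities. The proof uses elementary properties of geometric means and the bipolar theorem, and it produces the pair in the least possible dimension. We also give short proofs of their general equivalences in Hilbert space, and we remove reflexivity from their open mapping theorem for operators that map a closed convex cone one-to-one onto a closed set.

**AMS subject classifications.** Primary 90C25; Secondary 46A30, 52A05, 52A20.

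**Key words.** Bounded linear regularity, geometric mean, open mapping theorem, property (G), strong CHIP.

## 1. Introduction

Unless stated otherwise,

$$X,Y \text{ are real Hilbert spaces},\quad T:X\to Y \text{ is bounded and linear},\quad K\subseteq X \text{ is a closed convex cone}.$$

Following Bauschke and Borwein [3], call $T$ *open relative to* $K$ if $\delta B_Y\cap T(K)\subseteq T(B_X\cap K)$ for some $\delta>0$, where $B_X,B_Y$ are the closed unit balls. By scaling, this amounts to the existence of $M>0$ such that

$$\text{every } y\in T(K) \text{ has a preimage } k\in K \text{ with } \|k\|\le M\|y\|. \tag{1.1}$$

The central conclusion of [3] is that closedness of $T(K)$ does not imply (1.1), and that consequently the strong conical hull intersection property (strong CHIP) does not imply bounded linear regularity. The argument there has three stages:

1. A cone is generated from a spiral in $\mathbf R^4$, shown to be closed, and analyzed through the extreme rays of its image.
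2. A graph construction converts it into two cones in $\mathbf R^7$ without Jameson's property (G).
3. Jameson's duality theorem [6], in the form given in [4], shows that the polar cones are not boundedly linearly regular.

Pairs in $\mathbf R^4$ are also known. One is due to Bauschke, Borwein and Tseng [5]; the construction in [3] was offered as an easier alternative, at the price of three dimensions. Another comes from the nice but non-amenable cone of Lourenço, Roshchina and Saunderson [7], paired with the span of a suitable face. Bakan [1] showed that no pair exists in dimension at most three (see [3, Remark 3.4]). The surrounding theory is developed in [2] and [4].

Our proof avoids all three stages. The cone is defined by inequalities, so its closedness and its image can be read off, and one application of the arithmetic–geometric mean inequality gives explicit points at which regularity fails. We prove the following.

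- **A** There are $T:\mathbf R^4\to\mathbf R^3$ and $K$ with $T(K)$ closed and $T$ not open relative to $K$. The polar of $K$ and a hyperplane have strong CHIP but are not boundedly linearly regular (Theorem 2.1).
- **B** In Hilbert space, relative openness is equivalent to one distance inequality and forces $T(K)$ to be closed (Theorem 3.1). Both translations in [3] between operators and pairs of cones follow (Corollaries 3.1 and 3.2).
- **C** In Banach spaces, if $T|_K$ is one-to-one, and $X$ is finite dimensional or $T(K)$ is closed, then $T$ is open relative to $K$ (Theorem 4.1).

The main result is **A**, and its proof is complete in Section 2. Results **B** and **C** are included so that all of the statements R1–R5 of [3] are recovered. No result of [3] is assumed.

We write $d(x,S)$ for the distance from $x$ to $S$, and $S^\ominus=\{u:\langle u,s\rangle\le0\ \ \forall s\in S\}$ for the polar cone. The normal cone at $x\in S$ is $N_S(x)=(S-x)^\ominus$. All cones contain $0$. The *bipolar theorem* states that $C^{\ominus\ominus}=\operatorname{cl}C$ for every convex cone $C$.

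## 2. The counterexample

### Strong CHIP and closed sums

DEFINITION 2.1. A pair $\{L_1,L_2\}$ of closed convex cones in $X$ has *strong CHIP* if $N_{L_1\cap L_2}(x)=N_{L_1}(x)+N_{L_2}(x)$ at each $x\in L_1\cap L_2$. It is *boundedly linearly regular* if each bounded set $S$ admits $\kappa>0$ with

$$d(x,L_1\cap L_2)\le\kappa\max\{d(x,L_1),d(x,L_2)\},\qquad\forall x\in S. \tag{2.1}$$

The next observation is [4, Proposition 6.4]. We include its proof.

**Proposition 2.1.** *A pair $\{L_1,L_2\}$ of closed convex cones has strong CHIP exactly when $L_1^\ominus+L_2^\ominus$ is closed.*

*Proof.* By the bipolar theorem, $(L_1^\ominus+L_2^\ominus)^\ominus=L_1\cap L_2$, and hence $(L_1\cap L_2)^\ominus=\operatorname{cl}(L_1^\ominus+L_2^\ominus)$. So the strong CHIP identity at $x=0$ says that the sum is closed.

Conversely, suppose the sum is closed. For a cone $L$ and $x\in L$ we have $N_L(x)=L^\ominus\cap\{x\}^\perp$, as one sees by testing against $0,2x\in L$. Thus any $w\in N_{L_1\cap L_2}(x)$ can be written $w_1+w_2$ with $w_i\in L_i^\ominus$. The numbers $\langle w_i,x\rangle$ are nonpositive and sum to zero, so both vanish and $w_i\in N_{L_i}(x)$. The reverse inclusion is immediate from the definition. $\square$

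### The cone

**Theorem 2.1.** *Let $T:\mathbf R^4\to\mathbf R^3$ delete the last coordinate, and put*

$$K:=\{x\in\mathbf R^4_+:\ x_2^2\le x_1x_3,\ \ x_2^3\le x_3^2x_4\},\qquad L_1:=K^\ominus,\qquad L_2:=\mathbf R^3\times\{0\}.$$

*Then $K$ is a closed convex cone, and:*

(i) *$T(K)$ is closed, but $T$ is not open relative to $K$.*

(ii) *$\{L_1,L_2\}$ has strong CHIP, but is not boundedly linearly regular.*

*Proof.* The two inequalities bound $x_2$ by the geometric means $(x_1x_3)^{1/2}$ and $(x_3x_3x_4)^{1/3}$. These are continuous, concave and positively homogeneous on $\mathbf R^4_+$, so $K$ is a closed convex cone. Below, $t$ ranges over $(0,1]$.

(i): The image $T(K)$ is the closed cone

$$Q:=\{y\in\mathbf R^3_+: y_2^2\le y_1y_3\}.$$

Indeed, $T(K)\subseteq Q$ by definition. If $y\in Q$, then either $y_3>0$ or $y_2=y_3=0$, and in both cases $(y,s)\in K$ for large $s$.

The points $(1,t,t^2)\in Q$ are bounded, but $(1,t,t^2,s)\in K$ requires $s\ge1/t$. Hence (1.1) fails.

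(ii): The sum

$$L_1^\ominus+L_2^\ominus=K+\mathbf R(0,0,0,1)=Q\times\mathbf R$$

is closed, which gives strong CHIP by Proposition 2.1.

For $x\in K$, the arithmetic–geometric mean inequality gives

$$3t\,x_2\le3\,(x_3\cdot x_3\cdot t^3x_4)^{1/3}\le2x_3+t^3x_4 .$$

Thus the bounded family $u_t:=(0,3t,-2,-t^3)$ lies in $L_1$, and $d(u_t,L_2)=t^3$.

The vector $v_t:=(1,t,t^2,0)$ has norm at most $2$ and belongs to $Q\times\mathbf R=L_1^\ominus+L_2^\ominus$. So every $z\in L_1\cap L_2$ satisfies $\langle z,v_t\rangle\le0$, and

$$t^2=\langle u_t,v_t\rangle\le\langle u_t-z,v_t\rangle\le2\|u_t-z\|.$$

Therefore (2.1) at $u_t$ would give $t^2/2\le\kappa t^3$, which is false for small $t$. $\square$

REMARK 2.1. The geometric idea of lifting the boundary rays of a quadratic cone to unbounded heights is that of [3, Example 2.1]. The link between a projection and a cone–subspace pair appears in [5]. Our lifting is by the function $y_2^3/y_3^2$. It is modelled on Rockafellar's quadratic-over-linear examples [9, Sections 10 and 32], which show that a closed convex function can be finite yet unbounded on a compact convex set.

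## 3. Relative openness and regularity in Hilbert space

The general results rest on one standard formula. For any convex cone $C\subseteq X$,

$$\sup_{c\in B_X\cap C}\langle c,x\rangle=d(x,C^\ominus),\qquad\forall x\in X. \tag{3.1}$$

Neither side changes when $C$ is replaced by its closure, so let $C$ be closed. For $c\in B_X\cap C$ and $z\in C^\ominus$ we have $\langle c,x\rangle\le\langle c,x-z\rangle\le\|x-z\|$. Moreau's decomposition [8] writes $x=p+q$ with $p\in C$, $q\in C^\ominus$ and $p\perp q$. Equality then holds for $z=q$ and $c=p/\|p\|$ (take $c=0$ if $p=0$). This proves (3.1).

**Theorem 3.1.** *For $\delta>0$, the inclusion $\delta B_Y\cap T(K)\subseteq T(B_X\cap K)$ is equivalent to*

$$\delta\,d\big(y,(T^*)^{-1}(K^\ominus)\big)\le d(T^*y,K^\ominus),\qquad\forall y\in Y. \tag{3.2}$$

*When these conditions hold, $T(K)$ is closed.*

*Proof.* Since $T(K)^\ominus=(T^*)^{-1}(K^\ominus)$, formula (3.1) identifies the two sides of (3.2) as the support functions of $\delta B_Y\cap T(K)$ and $T(B_X\cap K)$. The latter set is convex and weakly compact, hence closed. The equivalence follows by separation.

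If the inclusion holds, then $\delta B_Y\cap T(K)=\delta B_Y\cap T(B_X\cap K)$ is closed. By scaling, so is the cone $T(K)$. $\square$

REMARK 3.1. This contains [3, Theorems 2.1 and 4.1]. Weak compactness and dualization are used there too. Formula (3.1) replaces the finite-dimensional conjugate calculus, and closedness of $T(K)$ need no longer be assumed alongside (3.2).

Recall that closed convex cones $K_1,K_2\subseteq X$ have *property (G)* if $\delta B_X\cap(K_1+K_2)\subseteq(B_X\cap K_1)+(B_X\cap K_2)$ for some $\delta>0$. Jameson's duality [4, 6], which is an input to [3], is now a special case of Theorem 3.1.

**Corollary 3.1** (cf. [3, Theorem 3.1]). *Let $L_1,L_2\subseteq X$ be closed convex cones with polars $K_1,K_2$, and let $\Sigma(x_1,x_2):=x_1+x_2$.*

(i) *Bounded linear regularity of $\{L_1,L_2\}$, openness of $\Sigma$ relative to $K_1\times K_2$, and property (G) of $\{K_1,K_2\}$ are equivalent.*

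(ii) *Strong CHIP of $\{L_1,L_2\}$ is equivalent to closedness of $\Sigma(K_1\times K_2)$.*

*Proof.* (i): We have $\Sigma^*y=(y,y)$ and $(K_1\times K_2)^\ominus=L_1\times L_2$. So (3.2) reads

$$\delta\,d(y,L_1\cap L_2)\le\big(d(y,L_1)^2+d(y,L_2)^2\big)^{1/2},\qquad\forall y\in X.$$

By homogeneity, this holds for some $\delta>0$ exactly when the pair is boundedly linearly regular. Relative openness of $\Sigma$ is equivalent to property (G) because $B_{X\times X}\subseteq B_X\times B_X\subseteq\sqrt2\,B_{X\times X}$.

(ii): This is Proposition 2.1. $\square$

For the translation in the other direction we keep the graph argument of [3], expressed through (1.1).

**Corollary 3.2** (cf. [3, Theorem 3.2]). *Let $L_1,L_2\subseteq X\times Y$ be the polars of the closed convex cones $K_1:=X\times\{0\}$ and $K_2:=\{(k,Tk):k\in K\}$.*

(i) *Bounded linear regularity of $\{L_1,L_2\}$ is equivalent to openness of $T$ relative to $K$.*

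(ii) *Strong CHIP of $\{L_1,L_2\}$ is equivalent to closedness of $T(K)$.*

*Proof.* The decompositions of $(x,y)$ along $K_1+K_2$ are precisely

$$(x,y)=(x-k,0)+(k,y),\qquad k\in K,\quad Tk=y.$$

Hence $K_1+K_2=X\times T(K)$, and (ii) follows from Proposition 2.1.

If $\|k\|\le M\|y\|$, both summands have norm at most $(1+M)\|(x,y)\|$. Conversely, if $x=0$ and the second summand has norm at most $M\|y\|$, then $\|k\|\le M\|y\|$. By (1.1), $T$ is therefore open relative to $K$ exactly when $\Sigma$ is open relative to $K_1\times K_2$. Corollary 3.1 now gives (i). $\square$

## 4. A sufficient condition: injectivity

In [3], the finite-dimensional case of the next theorem is derived from a metric regularity criterion (Corollary 4.1 there), and the other case is proved for reflexive $X$ (Theorem 4.2 there). We use compactness for the first and the closed graph theorem for the second.

**Theorem 4.1.** *Let $X,Y$ be real Banach spaces, let $K\subseteq X$ be a closed convex cone, and let $T:X\to Y$ be bounded, linear and one-to-one on $K$. If $X$ is finite dimensional or $T(K)$ is closed, then $T$ is open relative to $K$.*

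*Proof.* Suppose (1.1) fails for every $M$. After scaling, we obtain $k_n\in K$ with

$$\|k_n\|=n,\qquad\|Tk_n\|\le2^{-n}\qquad(n\ge1).$$

If $X$ is finite dimensional, a cluster point of $(k_n/n)$ is a unit vector in $K\cap\ker T$. This contradicts injectivity.

Now let $T(K)$ be closed. For $a\in\ell^\infty$, the sum $\sum_na_nTk_n$ lies in $T(K)$ when $a\ge0$, and hence in $T(K-K)$ in general. Since $T$ is one-to-one on $K$, it is one-to-one on the subspace $K-K$. The equation

$$T(Sa)=\sum_na_nTk_n$$

thus defines a linear map $S:\ell^\infty\to K-K\subseteq X$, with $Sa\in K$ whenever $a\ge0$.

To see that $S$ has closed graph, let $a^j\to0$ in $\ell^\infty$ and $Sa^j\to x$ in $X$. Then $Tx=0$, because $\|TSa^j\|\le\|a^j\|_\infty$. With $\mathbf 1:=(1,1,\dots)$ we have $\mathbf 1+a^j\ge0$ eventually, so

$$S\mathbf 1+x=\lim_jS(\mathbf 1+a^j)\in K.$$

The points $S\mathbf 1$ and $S\mathbf 1+x$ of $K$ have the same image under $T$, whence $x=0$.

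By the closed graph theorem, $S:\ell^\infty\to X$ is bounded. But it sends the $n$th unit vector to $k_n$, which has norm $n$. This is a contradiction. $\square$

## REFERENCES

[1] A.G. Bakan. Normal pairs of cones in finite-dimensional spaces (Russian). In *Some Problems in the Theory of the Approximation of Functions, and Their Applications*, pages 3–11. Akad. Nauk Ukrain. SSR Inst. Mat., Kiev, 1988.

[2] A. Bakan, F. Deutsch, and W. Li. Strong CHIP, normality, and linear regularity of convex sets. *Transactions of the American Mathematical Society*, 357:3831–3863, 2005.

[3] H.H. Bauschke and J.M. Borwein. Conical open mapping theorems and regularity. *Proceedings of the Centre for Mathematics and its Applications*, volume 36. Australian National University, 1999.

[4] H.H. Bauschke, J.M. Borwein, and W. Li. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. *Mathematical Programming*, 86:135–160, 1999. Numbering follows Research Report CORR 97-19, as quoted in [3].

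[5] H.H. Bauschke, J.M. Borwein, and P. Tseng. Bounded linear regularity, strong CHIP, and CHIP are distinct properties. *Journal of Convex Analysis*, 7(2):395–412, 2000.

[6] G.J.O. Jameson. The duality of pairs of wedges. *Proceedings of the London Mathematical Society*, 24(3):531–547, 1972.

[7] B.F. Lourenço, V. Roshchina, and J. Saunderson. Amenable cones are particularly nice. *SIAM Journal on Optimization*, 32, 2022. arXiv:2011.07745.

[8] J.-J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *Comptes Rendus de l'Académie des Sciences, Paris*, 255:238–240, 1962.

[9] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, NJ, 1970.
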